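# Information Packets That Stay Unbiased When Partly Read

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Procaccia measure the bias of an information packet by the intercept of a linear regression on its sources, and they show that careful selection makes this bias small. Their guarantee assumes that participants read everything. We ask what can be guaranteed when each participant reads an arbitrary subset of at least $\ell$ of the $m$ sources. For large packets chosen from $km$ random sources, the optimal worst-case bias has order $(m-\ell)/(\ell k)$, and one efficiently constructed packet attains this order for every $\ell<m$. We find the exact constants at both ends of the range, and the limit law for packets of fixed size. Minimizing the bias of a whole packet is NP-hard to approximate, but we show that the largest bias of its sub-packets can be minimized exactly in polynomial time.

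## 1. Introduction

Members of a citizens' assembly are given material on the policy they will discuss, and that material is supposed to be balanced. Halpern & Procaccia (2021) gave this requirement a mathematical form. A source is a point $(x,y)$, where $x$ is the strength of its evidence and $y$ is the strength of its support for the proposal. The bias of a packet is the intercept of its least-squares line, that is, the support it expresses when there is no evidence. They show that selecting $m$ out of $km$ random sources brings the bias down to order $1/k$, for fixed $m$.

The packet is kept small because attention is limited. For the same reason, some participants will not finish it, and the organizer does not control what they leave out. This matters because a small intercept can result from cancellation. The packet $\{(1,2),(2,0),(3,4)\}$ has bias $0$. A participant who skips the last source sees bias $4$, and one who skips the first sees bias $-8$. We ask:

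> *How unbiased can a packet be if participants choose which part of it to read? And can such a packet be found efficiently?*

### 1.1. Overview of Our Model and Results

We keep the sampling model of Halpern and Procaccia. There is a pool of $n=km$ independent sources, with $x\sim\mathcal D$ and $y\sim\mathcal N(\beta_1^\star x,\sigma^2)$. We assume that $\mathcal D$ has bounded support and a bounded, piecewise continuous density $p$.

The *$\ell$-bias* of a packet is the largest absolute bias of a subset with at least $\ell$ sources. Let $\mathsf{OPT}_\ell$ be the smallest $\ell$-bias of a packet of size $m$. Two sources are needed to fit a line, so the strongest requirement is $\ell=2$. We call the $2$-bias the *hereditary bias*.

Our main result (Theorems 2 and 3) determines the cost of partial reading. If $k\to\infty$ and $m/\log^2 n\to\infty$, then with high probability, simultaneously for all $2\le\ell<m$,

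$$\mathsf{OPT}_\ell=\Theta\left(\frac{\sigma}{k}\cdot\frac{m-\ell}{\ell}\right).$$

In words, the bias is $\sigma/k$ times the ratio of sources skipped to sources read. A single packet attains all of these bounds, so the organizer need not predict how much will be read. In this regime, all sub-packets can be made asymptotically unbiased exactly when the pool is much larger than $m^2$.

At the two extremes we obtain the constants (Theorem 4):

$$\mathsf{OPT}_{m-1}\sim\frac{\sigma\sqrt{\pi/2}}{n\,\min_{\tau}\mathbb E|1-\tau X|},\qquad \mathsf{OPT}_{2}\sim\frac{\sigma\sqrt{\pi/2}\;m^2}{n\left(\int\sqrt{p(x)/|x|}\,dx\right)^2}.$$

The first formula does not involve $m$. Once a single source may be skipped, the best guarantee is set by the size of the pool, although there are $\binom nm$ packets to choose from.

The second formula comes from a change of coordinates that turns packets of small hereditary bias into increasing subsequences. The same correspondence gives an exact polynomial-time algorithm for minimizing hereditary bias on any pool (Theorem 1).

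Finally, we consider the regime of Halpern and Procaccia, where $m$ is fixed. There $\mathsf{OPT}_\ell$ has order $k^{-m/(m-1)}$ for every $2\le \ell<m$, with a Weibull limit law (Theorem 5). Our algorithm therefore gives *every sub-packet* a bias of smaller order than the $1/k$ that their procedure gives the whole packet.

### 1.2. Related Work

The closest work is that of Halpern & Procaccia (2021), which treats $\ell=m$ and allows any $\mathcal D$. To our knowledge, the selection problem for $\ell<m$ has not been studied.

There is a large literature on deleting observations from a regression, from the diagnostics of Cook (1977) to robustness auditing (Broderick et al., 2020; Moitra & Rohatgi, 2023). Azar et al. (2025) bound the effect of worst-case deletions from an i.i.d. sample. In these works the data set is given. Ours is chosen, so a lower bound must cover every packet, including those with extremely ill-conditioned designs. We also allow almost all of the points to be deleted.

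Our criterion is a regression analogue of *resilience* (Steinhardt et al., 2018), which asks that all large subsets have nearly the same mean. The word "hereditary" is borrowed from discrepancy theory. The factor $\sqrt{\pi/2}$ and the trimming rule we use for $\ell=m-1$ have counterparts in bounded-influence estimation (Hampel, 1974; Krasker & Welsch, 1982), where one chooses the estimator and the data are fixed.

On the technical side, we use Jacobi's (1841) expression of a least-squares line as an average of lines through pairs of points. The number of random points on a Lipschitz graph was studied by Arias-Castro et al. (2005) and Basdevant & Gerin (2022). We take from this literature the linear map between Lipschitz graphs and increasing subsequences, and from Deuschel & Zeitouni (1995) the approach of treating a density as locally constant.

## 2. Terminology

A *packet* is a set of $m$ points from the pool. For a set $T$ of points, $\mathsf{bias}(T)$ is the intercept of the ordinary least squares (OLS) line of $T$. Following Halpern and Procaccia, it is the mean of the $y$ values when all $x$ values coincide. For $\ell\ge2$, define

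$$\mathsf{bias}_\ell(S)=\max_{T\subseteq S,\ |T|\ge\ell}|\mathsf{bias}(T)|,\qquad \mathsf{OPT}_\ell=\min_{|S|=m}\mathsf{bias}_\ell(S).$$

**The random model.** Throughout, $\mathcal D$ has a density $p\le M$ with finitely many discontinuities, supported in $[-1,1]$. Rescaling $x$ does not change any intercept, so this covers all bounded supports. Almost surely the $x$ values are distinct and nonzero. Subtracting $\beta_1^\star x$ from $y$ then changes no intercept either, so in proofs we take $\beta_1^\star=0$ and $\sigma=1$. We write $\phi$ for the standard normal density and $\phi_0=\phi(0)$.

The *large-packet regime* is the limit $k\to\infty$, $m/\log^2n\to\infty$. "With high probability" means with probability tending to $1$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\mathcal D$ and on parameters that have been declared fixed.

**Least squares.** Let $T$ have $t$ points whose $x$ values have mean $\bar x$ and variance $\mathrm{SV}(T)=\frac1t\sum_i(x_i-\bar x)^2>0$. Put $d_{ij}=(x_i-x_j)^2$ and $d(T)=\sum_{i<j}d_{ij}=t^2\,\mathrm{SV}(T)$. The *weights* of $T$ are $w_i=w(x_i)$, where

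$$w(x)=\frac{\sum_jx_j^2-x\sum_jx_j}{d(T)}=\frac1t-\frac{\bar x\,(x-\bar x)}{t\,\mathrm{SV}(T)}.\tag{1}$$

They satisfy $\mathsf{bias}(T)=\sum_iw_iy_i$, $\sum_iw_i=1$ and $\sum_iw_ix_i=0$. The OLS residuals $e_i$ satisfy $\sum_ie_i=\sum_ix_ie_i=0$.

Let $b_{ij}$ be the bias of the pair $\{i,j\}$. Summing $d_{ij}b_{ij}=(x_j-x_i)(x_jy_i-x_iy_j)$ over pairs gives Jacobi's identity

$$d(T)\,\mathsf{bias}(T)=\sum_{i<j}d_{ij}b_{ij}.\tag{2}$$

Thus $\mathsf{bias}(T)$ is a convex combination of the $b_{ij}$. This also holds when all $x$ values coincide, so $\mathsf{bias}_2(S)=\max_{i\ne j}|b_{ij}|$ for every $S$.

Lastly, in the coordinates $u=1/x$ and $v=y/x$, intercepts become slopes. For distinct nonzero $x_i,x_j$,

$$b_{ij}=\frac{v_j-v_i}{u_j-u_i}.\tag{3}$$

## 3. Theoretical Analysis

Our main goal is to bound $\mathsf{OPT}_\ell$ from both sides. We begin with computation. Halpern & Procaccia (2021) prove that $\mathsf{OPT}_m$ is NP-hard to approximate to any factor. The most demanding version of the problem turns out to be tractable.

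**Theorem 1.** *Given any $n$ points and any $2\le m\le n$, a packet of minimum hereditary bias can be found in time polynomial in the input size.*

The reason is Equation (3). When the $x$ values are distinct and nonzero, a set has hereditary bias at most $\varepsilon>0$ exactly when its image under

$$(x,y)\mapsto(\varepsilon u+v,\ \varepsilon u-v)\tag{4}$$

is a chain in the coordinatewise order. The full proof, which handles ties, is in Appendix A.1.

### 3.1. Upper Bound

**Theorem 2.** *There is a polynomial-time selection procedure, using the model parameters, whose output $S$ satisfies*

$$\mathsf{bias}_\ell(S)\le C\,\frac{\sigma}{k}\cdot\frac{m-\ell}{\ell}\qquad\text{for all }2\le\ell<m$$

*with high probability as $k,m\to\infty$.*

The procedure picks sources that are close to the true line and well separated in $x$, and then balances them. We need one lemma.

**Lemma 1.** *Fix $c_0>0$, and consider sets of points with $|x|\le1$ and $|y|\le H$. Deleting or exchanging one point of a set $T$ changes its bias by at most $CH/|T|$, provided that $\mathrm{SV}\ge c_0$ before and after the change.*

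*Proof.* Let $\mu(T)\in[-1,1]^4$ be the average of $(x,x^2,y/H,xy/H)$ over $T$. Then

$$\mathsf{bias}(T)=H\,\Psi(\mu(T)),\qquad\Psi(\mu)=\frac{\mu_2\mu_3-\mu_1\mu_4}{\mu_2-\mu_1^2}.\tag{5}$$

The change moves $\mu$ by $O(1/|T|)$, and $\Psi$ has bounded gradient on the convex set $\{\mu\in[-1,1]^4:\mu_2-\mu_1^2\ge c_0\}$. □

*Proof of Theorem 2.* Cut $[-1,1]$ into $8m$ intervals of equal probability. Each has length at least $1/(8Mm)$. Call the $4m$ even-numbered intervals *cells*. If $T$ consists of $t\ge2$ points in distinct cells, then

$$\mathrm{SV}(T)\ge\frac{t^2-1}{12(8Mm)^2}\ge\left(\frac{t}{32Mm}\right)^2,\qquad\sum_{i\in T}|w_i|\le1+\frac{32Mm}{t}.\tag{6}$$

The second bound follows from the first by Equation (1) and Cauchy–Schwarz.

Let $A=64(1+32M)$. Over each cell place an upper box with $ky\in[A,A+64]$ and a lower box with $-ky\in[A,A+64]$. For large $k$ we have $\phi\ge1/3$ on these boxes. Each box then has probability at least $8/(3n)$, so it is empty with probability at most $e^{-8/3}<1/8$. The events that two disjoint boxes are empty are negatively correlated. By Chebyshev's inequality, with high probability at most $3m$ of the $8m$ boxes are empty. We can therefore choose $m$ cells, together with an upper point and a lower point in each.

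Let $S_j$ use the upper point in the first $j$ of these cells and the lower point in the others. By Equation (6),

$$\mathsf{bias}(S_m)=\frac Ak+\sum_iw_i\left(y_i-\frac Ak\right)\ge\frac{A-64(1+32M)}{k}=0,$$

and likewise $\mathsf{bias}(S_0)\le0$. By Lemma 1, the biases of $S_j$ and $S_{j+1}$ differ by at most $C/(km)$. Hence some $S=S_j$ has $|\mathsf{bias}(S)|\le C/(km)$, and we output it.

Now let $T\subseteq S$ have $t\ge\ell$ points. If $t\ge m/2$, deleting points one at a time and applying Lemma 1 gives $|\mathsf{bias}(T)|\le C(1+m-t)/(km)$. If $t<m/2$, Equation (6) gives $|\mathsf{bias}(T)|\le Cm/(tk)$. In both cases the bound is at most $C(m-\ell)/(\ell k)$. □

### 3.2. Lower Bound

No packet does better by more than a constant factor, even if it is tailored to one value of $\ell$.

**Theorem 3.** *In the large-packet regime, with high probability,*

$$\mathsf{OPT}_\ell\ge c\,\frac{\sigma}{k}\cdot\frac{m-\ell}{\ell}\qquad\text{for all }2\le\ell<m.$$

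The proof uses four lemmas. The first two handle participants who read a small part of the packet. We start by showing that small $\ell$-bias forces most *pairs* to have small bias.

**Lemma 2.** *Suppose that $S$ has distinct nonzero $x$ values and $\mathsf{bias}_\ell(S)\le\varepsilon$. Then at most $4\ell|S|$ pairs in $S$ have $|b_{ij}|>3\varepsilon$.*

*Proof.* Let $A,B\subseteq S$ be disjoint with $|A|=|B|\ge\ell$, and let $d(A,B)=\sum_{A\times B}d_{ij}$. Then

$$d(A,B)\ge|A|^2(\mathrm{SV}(A)+\mathrm{SV}(B))=d(A)+d(B).$$

Applying Equation (2) to $A\cup B$, $A$ and $B$ gives

$$\Big|\sum_{A\times B}d_{ij}b_{ij}\Big|\le\varepsilon\big(d(A\cup B)+d(A)+d(B)\big)\le3\varepsilon\,d(A,B).$$

So it is impossible that $b_{ij}>3\varepsilon$ throughout $A\times B$.

Number the points by increasing $u$. Let $\pi(i)$ be the rank of $3\varepsilon u_i-v_i$, with ties broken by index. By Equation (3), the pairs with $b_{ij}>3\varepsilon$ are exactly the inversions of $\pi$. For each $t$, the sets $A_t=\{i:i\le t<\pi(i)\}$ and $B_t=\{j:\pi(j)\le t<j\}$ have equal size, and every pair in $A_t\times B_t$ is an inversion. Hence $|A_t|<\ell$.

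A permutation has at most $\sum_i|\pi(i)-i|$ inversions (Diaconis & Graham, 1977). This sum equals $\sum_t(|A_t|+|B_t|)\le2\ell|S|$. Pairs with $b_{ij}<-3\varepsilon$ are counted in the same way. □

**Lemma 3.** *There is a constant $c>0$, depending only on $\mathcal D$, such that for each fixed $\rho\in(0,1]$ the following holds with high probability. For all $\ell\ge2$, every set $S$ of $s\ge\max(256\ell,\log^2n)$ pool points with $|x|\le\rho$ satisfies*

$$\mathsf{bias}_\ell(S)>\frac{c\,s^2}{\rho\,n\,\ell}.$$

*Proof.* Consider one choice of $s$ and $\ell$, and let $\varepsilon=cs^2/(\rho n\ell)$. Call a pair *good* if $|b_{ij}|\le3\varepsilon$, and *bad* otherwise. We extract a configuration from any violating set, and then show that this configuration is unlikely to appear in the pool.

At least half of $S$ has $x$ values of the same sign, say positive. List these points by decreasing $x$ and form consecutive blocks $B_0,\dots,B_q$ of $32\ell$ points each, where $q=\lfloor s/(64\ell)\rfloor-1\ge s/(128\ell)$.

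Put $h=16\ell$, and let $G_0$ be any $h$ points of $B_0$. Suppose $G_{j-1}$ has been chosen. By Lemma 2, $G_{j-1}\cup B_j$ contains at most $192\ell^2$ bad pairs. So some *anchor* $a_j\in G_{j-1}$ forms at most $12\ell$ bad pairs with $B_j$. Let $G_j$ be $h$ points of $B_j$ that form good pairs with $a_j$.

The configuration consists of $a_1$, followed by the $N=qh\ge s/8$ points of $G_1,\dots,G_q$ in decreasing order of $x$. There are at most $n^{N+1}$ ways to choose its indices, and at most $h^q\le2^N$ ways to designate the other anchors.

Fix these choices, condition on the $x$ values, and reveal the $y$ values in order. A point $(x,y)$ forms a good pair with its anchor $(x_a,y_a)$ only if

$$|y-xy_a/x_a|\le3\varepsilon\,(x_a-x)/x_a.$$

This has conditional probability at most $6\phi_0\varepsilon(x_a-x)/x_a$.

To integrate over the $x$ values, substitute $x=z^2$. For $z<z_a$,

$$\frac{x_a-x}{x_a}\,p(x)\,dx\le4M(z_a-z)\,dz.$$

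Let $\Delta_j$ be the length of the interval from the smallest $z$ in $G_j$ to $z_{a_j}$. The intervals with $j$ of a given parity are disjoint, so $\sum_j\Delta_j\le2\sqrt\rho$. The AM–GM inequality gives $\prod_j\Delta_j^h\le(2\sqrt\rho/q)^N$. Decreasing $N$-tuples in $[0,\sqrt\rho]$ have volume $\rho^{N/2}/N!$. Counting both signs, the expected number of configurations is at most

$$2n^{N+1}\,2^N(24\phi_0M\varepsilon)^N\left(\frac{2\sqrt\rho}{q}\right)^N\frac{\rho^{N/2}}{N!}\le2n\left(\frac{Cn\varepsilon\rho}{qN}\right)^N.$$

Since $qN\ge s^2/(1024\ell)$, this is at most $2n\,2^{-s/8}$ when $c$ is small. A union bound over $s\ge\log^2n$ and $\ell$ completes the proof. □

The other two lemmas handle participants who skip few sources. To first order, deleting point $i$ lowers the bias by $w_ie_i$. This approximation can be poor for a selected packet, but the following bound always holds.

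**Lemma 4.** *Let $T$ have distinct $x$ values, weights $w_i$, residuals $e_i$ and bias $b$. Let $Q\subseteq T$ with $|T\setminus Q|\ge2$, and suppose that $|\mathsf{bias}(T\setminus Q')|\le\varepsilon$ for all $Q'\subseteq Q$. Then $|\sum_{i\in Q}w_ie_i|\le10\varepsilon$. If $Q=\{i\}$, then $w_ie_i\in[b-\varepsilon,b+\varepsilon]$.*

*Proof.* For $R\subseteq T$, let $F(R)$ be the sum of $d_{ij}(b_{ij}-b)$ over pairs in $R$. By Equation (2), $F(T)=0$ and $|F(T\setminus Q')|\le2\varepsilon\,d(T)$ for all $Q'\subseteq Q$. For each $i$,

$$\sum_{j\in T\setminus\{i\}}d_{ij}(b_{ij}-b)=\sum_{j\in T}(x_j-x_i)(x_je_i-x_ie_j)=d(T)\,w_ie_i.$$

Writing $\Sigma=\sum_{i\in Q}w_ie_i$, we obtain $F(T\setminus Q)=-d(T)\Sigma+F(Q)$. For a uniformly random $Q'\subseteq Q$, the same identity gives

$$\mathbb E\,F(T\setminus Q')=-\tfrac12d(T)\Sigma+\tfrac14F(Q).$$

Thus $d(T)\Sigma=F(T\setminus Q)-4\,\mathbb EF(T\setminus Q')$, which proves the first claim.

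If $Q=\{i\}$, then $F(Q)=0$, and so

$$w_ie_i=\frac{d(T\setminus Q)}{d(T)}\big(b-\mathsf{bias}(T\setminus Q)\big).$$

The ratio lies in $[0,1]$. The interval $[b-\varepsilon,b+\varepsilon]$ contains both $0$ and the second factor, so it contains the product. □

The next lemma, proved in Appendix A.2, says that points of small influence cannot carry much weight in total.

**Lemma 5.** *Fix $\tau\in\mathbb R$ and $\delta>0$. In the large-packet regime, with high probability, the following holds for all affine functions $w,f$ and all compact intervals $I\subset\mathbb R$ and $J\subseteq[-1,1]$. If $U$ is a set of at least $m/2$ pool points, each with $x\in J$ and $w(x)(y-f(x))\in I$, then*

$$\sum_{i\in U}|w(x_i)|\,|1-\tau x_i|\le n|I|\left(\phi_0\int_J|1-\tau x|\,p(x)\,dx+\delta|J|\right).$$

*Proof of Theorem 3.* For $\ell\le m/256$, apply Lemma 3 with $\rho=1$.

For $\ell>m/256$, it suffices to show that every packet $S$ satisfies

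$$\mathsf{bias}_{m-r}(S)\ge cr/n\qquad\text{for all }1\le r\le m/4.\tag{7}$$

Indeed, we can then take $r=\min(m-\ell,\lfloor m/4\rfloor)$ and use monotonicity in $\ell$. We prove Equation (7) on the event of Lemma 5 with $\tau=0$ and $\delta=1$. Let $\varepsilon=\mathsf{bias}_{m-r}(S)$.

**Trimming the packet.** A few points with outlying $x$ values might carry most of the weight, so we first remove them. Let $\xi$ be a median of the $x$ values in $S$, and let $\rho_1\ge\dots\ge\rho_m$ be their distances from $\xi$. Choose $a\in\{0,\dots,r-1\}$ to minimize $\rho_{a+1}/(r-a)$. Put $\rho=\rho_{a+1}$ and $j=\lceil(r-a)/2\rceil$. Comparing $a$ with the choices $0$ and $a+j-1$ gives

$$\rho/j\le4/r,\qquad\rho_{a+j}\ge\rho/2.\tag{8}$$

Let $T$ be $S$ without its $a$ farthest points. The $x$ values of $T$ lie in $J=[\xi-\rho,\xi+\rho]\cap[-1,1]$, and at least $j$ of them are at distance at least $\rho/2$ from $\xi$. From now on, weights and residuals are those of $T$.

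**Points of small influence.** Since $a+j\le r$, Lemma 4 applies to every $Q\subseteq T$ with $|Q|\le j$. Separating signs gives $\sum_Q|w_ie_i|\le20\varepsilon$. Therefore

$$U=\{i\in T:|w_ie_i|\le40\varepsilon/j\}$$

omits fewer than $j/2$ points of $T$, and at most $r$ points of $S$.

**The weight of these points.** Let $W=\max_J|w|$. The set $U$ contains $\lceil j/2\rceil$ points at distance at least $\rho/2$ from $\xi$. It also has at least $m/2-r\ge j$ points in each closed half-line at $\xi$. So we can assign to each of those far points a distinct partner in $U$ on the opposite side of $\xi$.

Each such pair $x,x'$ has $|x-x'|\ge\rho/2$. As $w$ is affine and $|J|\le2\rho$, this gives $W\le4(|w(x)|+|w(x')|)$. Every point is used at most twice, so $jW/2\le8\sum_U|w_i|$. It follows that

$$1=\sum_Tw_i\le\frac{jW}{2}+\sum_U|w_i|\le9\sum_U|w_i|\le Cn\,\frac{\varepsilon}{j}\,\rho\le\frac{4Cn\varepsilon}{r}.$$

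The last two steps use Lemma 5 and Equation (8). This proves Equation (7). □

### 3.3. Sharp Constants

For $X\sim\mathcal D$, define

$$\kappa=\min_{\tau\in\mathbb R}\mathbb E|1-\tau X|,\qquad\lambda=\int_{-1}^1\sqrt{\frac{p(x)}{|x|}}\,dx.$$

Both are positive and finite.

**Theorem 4.** *In the large-packet regime, the following limits hold in probability:*

$$\text{(a)}\quad n\cdot\mathsf{OPT}_{m-1}\to\frac{\sigma\sqrt{\pi/2}}{\kappa},\qquad\qquad\text{(b)}\quad\frac{n}{m^2}\cdot\mathsf{OPT}_2\to\frac{\sigma\sqrt{\pi/2}}{\lambda^2}.$$

The experiments of Halpern and Procaccia use $\mathcal D=\mathcal U(-1,1)$. There $\kappa=1$ and $\lambda^2=8$, so $\mathsf{OPT}_{m-1}\approx1.253\,\sigma/(km)$ and $\mathsf{OPT}_2\approx0.157\,\sigma m/k$.

*Proof of the lower bound in (a).* Let $\tau$ attain $\kappa$, and let $S$ be a packet with $\mathsf{bias}_{m-1}(S)=\varepsilon$. By Lemma 4, all the products $w_ie_i$ lie in one interval of length $2\varepsilon$. Lemma 5 with $J=[-1,1]$ gives

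$$1=\sum_{i\in S}w_i(1-\tau x_i)\le2n\varepsilon\,(\phi_0\kappa+2\delta).$$

Here $\delta>0$ is arbitrary, and $1/(2\phi_0)=\sqrt{\pi/2}$. □

The matching construction is in Appendix A.3, and part (b) is proved in Appendix A.4.

### 3.4. Packets of Fixed Size

When $m$ is fixed, guarding against one skipped source costs as much as guarding against all subsets, up to a constant factor.

**Theorem 5.** *Fix $2\le\ell<m$. There is a constant $A\in(0,\infty)$, depending only on $\mathcal D$, $m$ and $\ell$, such that for all $t>0$,*

$$\lim_{k\to\infty}\Pr\left[\mathsf{OPT}_\ell>t\,\sigma\,k^{-m/(m-1)}\right]=\exp(-At^{m-1}).$$

The exponent reflects the fact that all $m$ sources must lie near one line through the origin, which imposes $m-1$ constraints. The proof, including a formula for $A$, is in Appendix A.5.

## 4. Discussion

We close with the limits of these results and the questions they leave open.

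First, our matching bounds cover fixed $m$ and $m\gg\log^2n$. We do not determine the order of $\mathsf{OPT}_\ell$ between these regimes. In the large-packet regime, we know the constant only for $\ell=2$ and $\ell=m-1$.

Second, our probabilistic results assume that the evidence has a bounded density and bounded support, whereas the guarantee of Halpern and Procaccia holds for every $\mathcal D$. Evidence scored on a discrete scale needs separate treatment, since a participant could then read only sources with the same score.

Third, minimizing $\ell$-bias is tractable for $\ell=2$ and inapproximable for $\ell=m$. We do not know the worst-case complexity in between, even for $\ell=3$ or $\ell=m-1$.

For organizers, the construction behind Theorem 2 suggests a simple rule. Choose sources whose support individually matches their evidence, spread them across levels of evidence, and balance the small errors that remain. Theorem 3 shows that, for large packets in this model, no more elaborate use of cancellation gains more than a constant factor once participants may skip a source.

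## Appendix

## A. Missing Proofs

### A.1. Proof of Theorem 1

The optimum is one of the $O(n^2)$ numbers $|b_{ij}|$. For each such $\varepsilon$, call a pair *compatible* if $|b_{ij}|\le\varepsilon$. It suffices to find a largest pairwise compatible set and check whether it has at least $m$ points.

A *cluster* is a nonempty pairwise compatible set of points with a common $x$ value. Order the points at each $x$ value by $y$, breaking ties arbitrarily. Compatibility within a cluster means $|y_i+y_j|\le2\varepsilon$, so it depends only on the two lowest and two highest points. Compatibility with a point at another $x$ value depends only on the lowest and highest points, because $b_{ij}$ is affine in $y_i$. We may therefore restrict attention to the $O(n^4)$ clusters that have at most three points or contain every point between their second lowest and second highest.

For distinct nonzero $x$ values, compatibility means $|v_i-v_j|\le\varepsilon|u_i-u_j|$. By the triangle inequality, this relation is transitive along increasing $u$. Form an acyclic graph on the clusters with $x\ne0$, with an arc from each cluster to every fully compatible cluster of larger $u$. Weight each cluster by its size. A largest compatible set avoiding $x=0$ is a maximum-weight path, which dynamic programming finds.

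Finally, a point $(0,y)$ has pair bias $y$ with every point that has $x\neq0$. So a largest compatible set is either a single cluster at $x=0$, or the set just found together with all points $(0,y)$ with $|y|\le\varepsilon$. □

### A.2. Proof of Lemma 5

For $s\ge0$, let

$$R_s=\{(x,y):x\in J,\ \ w(x)(y-f(x))\in I,\ \ |w(x)(1-\tau x)|\ge s\}.$$

Write $N(R_s)$ for the number of pool points in $R_s$, and $P(R_s)$ for the probability that one sample falls in it.

These sets are defined by a bounded number of polynomial inequalities of bounded degree, so they form a class of finite VC dimension. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For each $\eta\in(0,1)$ there is a constant $K$ such that, with high probability, every set in the class satisfies

$$N(R_s)\le(1+\eta)\,nP(R_s)+K\log n.\tag{9}$$

Given $x$ with $w(x)\ne0$, the condition on $y$ has probability at most $\phi_0|I|/|w(x)|$. Let $W=\max_J|w|$, which we may assume is positive. Integrating Equation (9) over $0\le s\le(1+|\tau|)W$ gives

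$$\sum_{i\in U}|w(x_i)||1-\tau x_i|\le(1+\eta)\,n\phi_0|I|\int_J|1-\tau x|\,p(x)\,dx+K(1+|\tau|)W\log n.\tag{10}$$

It remains to bound $W$. If $|w|\ge W/2$ throughout $J$, then $P(R_0)\le C|I||J|/W$. Otherwise the slope of $w$ is at least $W/(2|J|)$ in absolute value. In that case the part of $J$ where $|w|\le W/n$ has length at most $8/n$, and the integral of $1/|w|$ over the rest of $J$ is at most $4|J|(\log n)/W$. In either case,

$$nP(R_0)\le C+\frac{Cn|I||J|\log n}{W}.$$

We have $N(R_0)\ge m/2$ and $m/\log n\to\infty$. Equation (9) therefore forces $W\le Cn|I||J|(\log n)/m$. Since $m/\log^2n\to\infty$, the last term of Equation (10) is $o(n|I||J|)$, uniformly over the class. Taking $\eta$ small in terms of $\delta$, $\tau$ and $M$ completes the proof. □

### A.3. Proof of the Upper Bound in Theorem 4(a)

Fix $0<\delta<\min(\kappa,1/4)$. Let $\tau$ minimize $\mathbb E\sqrt{(1-\tau X)^2+\delta^2}$, and put $h(x)=\sqrt{(1-\tau x)^2+\delta^2}$. The first-order condition is $\mathbb E[X(1-\tau X)/h(X)]=0$. It implies

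$$\kappa':=\mathbb E\,\frac{1-\tau X}{h(X)}=\mathbb E\,\frac{(1-\tau X)^2}{h(X)}=\mathbb E\left[h(X)-\frac{\delta^2}{h(X)}\right]\ge\kappa-\delta.$$

Let $Z=\mathbb E[1/h(X)]$, let $\nu$ be the distribution with density $p/(Zh)$, and let $\omega(x)=Z(1-\tau x)/\kappa'$. Then

$$\int\omega\,d\nu=1,\qquad\int x\,\omega\,d\nu=0,\qquad|\omega|/h\le Z/\kappa'.\tag{11}$$

**An initial packet.** Give each pool point the score $z=h(x)y$, and put $H=1/(2\phi_0Zk)$. Below, $o(\cdot)$ terms are in probability. Since $H\to0$, for fixed bounded intervals $E$ and $I$ the number of points with $x\in E$ and $z/H\in I$ is

$$m\,\nu(E)\,|I|/2+o(m).\tag{12}$$

Let $S_0$ be the $m$ points with smallest $|z|$. Then $\max_{S_0}|z|=(1+o(1))H$, and the empirical distribution of $(x,z/H)$ on $S_0$ converges to $\nu\otimes\mathcal U(-1,1)$. In the notation of Equation (5),

$$\mu(S_0)\to\mu^*=\left(\textstyle\int x\,d\nu,\ \int x^2d\nu,\ 0,\ 0\right).$$

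In particular, $\mathsf{bias}(S_0)=o(H)$.

The first two conditions in Equation (11) determine the affine function $\omega$, so $\omega(x)=(\mu_2^*-\mu_1^*x)/(\mu_2^*-(\mu_1^*)^2)$. Differentiating $\Psi$ at $\mu^*$ now gives the following fact. For any set that differs from $S_0$ in $o(m)$ points and has all $|z|\le2H$, adding or deleting a point $(x,y)$ with $|z|\le2H$ changes the bias by

$$\pm\frac{\omega(x)\,y+o(H)}{m},\qquad\text{where }\ \omega(x)\,y=\frac{\omega(x)}{h(x)}\,z.\tag{13}$$

The sign is positive for an addition, and the error is uniform.

**Balancing.** By continuity, there are a number $\gamma\ne0$ and an interval $E$ with $\nu(E)>0$ on which $\omega/h$ lies between $\gamma$ and $(1+\delta/4)\gamma$. Among points with $x\in E$, exchange one that has $z/H\in[1-2\delta,1-\delta]$ for one that has $z/H\in[1+\delta,1+2\delta]$. By Equation (13), the bias changes by $\gamma H/m$ times a number in $[\delta,5\delta]$. The corresponding exchange with negative scores moves the bias in the opposite direction.

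By Equation (12), there are $\Omega(m)$ disjoint exchanges of each kind. Since $\mathsf{bias}(S_0)=o(H)$, performing $o(m)$ of them produces a packet $S$ with $|\mathsf{bias}(S)|\le5\delta|\gamma|H/m$.

All points of $S$ have $|z|\le(1+2\delta)H$, and $|\gamma|\le Z/\kappa'$. Applying Equations (11) and (13) to one deletion gives

$$\mathsf{bias}_{m-1}(S)\le(1+7\delta+o(1))\,\frac{ZH}{\kappa'm}\le\frac{1+7\delta+o(1)}{2\phi_0(\kappa-\delta)\,n}.$$

Letting $\delta\to0$ completes the proof. □

### A.4. Proof of Theorem 4(b)

Fix $\theta>0$ and put $\varepsilon=\theta m^2/n$. Let $L$ be the largest size of a subset of the pool with hereditary bias at most $\varepsilon$. Since $\mathsf{OPT}_2\le\varepsilon$ exactly when $L\ge m$, it suffices to prove that, in probability,

$$L/m\to\lambda\sqrt{2\phi_0\theta}.\tag{14}$$

Let $L_N$ be the length of the longest increasing chain of a homogeneous Poisson process with $N$ expected points in a rectangle. We use two known facts:

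- $\mathbb EL_N/\sqrt N\to2$ (Logan & Shepp, 1977; Vershik & Kerov, 1977).
- For each $\delta>0$ there is $c>0$ such that $\Pr[L_N\ge(2+\delta)\sqrt N]\le e^{-c\sqrt N}$ for large $N$ (Seppäläinen, 1998).

In the coordinates $(u,v)$, a sample has density $g(u)\,\phi(v/u)/\phi_0$, where $g(u)=\phi_0\,p(1/u)|u|^{-3}$. Substituting $x=1/u$ gives $\int\sqrt{g}\,du=\lambda\sqrt{\phi_0}$.

Order the $(u,v)$-plane through the map (4), so that $L$ is the length of the longest chain. The points between two comparable points form a *diamond*, which the map sends to a rectangle. If the endpoints differ by $s$ in the $u$ coordinate, the diamond has area at most $\varepsilon s^2/2$, with equality when they have the same $v$.

Fix a small $\delta>0$. Chain lengths are monotone in the point set. We may therefore replace the pool by a Poisson sample of expected size $(1-\delta)n$ for lower bounds, and $(1+\delta)n$ for upper bounds.

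**Lower bound on $L$.** Let $K$ be a compact interval of $u$ values with $a_K=\inf_Kg>0$. Fix $N$ with $\mathbb EL_N>(2-\delta)\sqrt N$. Along $K\times\{0\}$, place diamonds end to end, with width $s$ given by

$$(1-\delta)^2\,na_K\,\varepsilon s^2/2=N.$$

Then $s=\Theta(1/m)$, and the diamonds have height $\varepsilon s=O(1/k)$. So for large $k$ the density on them is at least $(1-\delta)a_K$. They thus contain independent homogeneous Poisson processes with $N$ expected points each.

Chains in different diamonds concatenate. By the law of large numbers, with high probability we obtain a chain of length at least

$$(2-\delta)\sqrt N\,|K|/s=(1-O(\delta))\,m\sqrt{2\theta}\,|K|\sqrt{a_K}.$$

Chains from finitely many disjoint intervals $K$ also concatenate, because all the diamonds have their endpoints on $v=0$. Taking lower Riemann sums for $\int\sqrt g$ gives the lower bound in Equation (14).

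**Upper bound on $L$.** Fix $\rho\in(0,1)$. By Lemma 3 with $\ell=2$, with high probability every chain has at most $C\sqrt{\rho\theta}\,m+o(m)$ points with $|x|\le\rho$, where $C$ does not depend on $\rho$.

Partition the remaining range $1\le|u|\le1/\rho$ into finitely many intervals $K$, and choose constants $a_K>\sup_Kg$. The part of a chain over $K$ lies in the diamond between its first and last points. On any such diamond, the Poisson sample is dominated by a homogeneous process whose expected size is

$$N=(1+\delta)\,na_K\,\varepsilon|K|^2/2=\Theta(m^2).$$

By the Mecke formula, the expected number of pairs of sample points over $K$ whose diamond contains a chain of $(2+\delta)\sqrt N$ further points is $O(n^2e^{-cm})=o(1)$. So, with high probability, each $K$ contributes at most $(1+O(\delta))\,m\sqrt{2\theta}\,|K|\sqrt{a_K}$ points.

Taking upper Riemann sums, and then letting $\delta$ and $\rho$ tend to $0$, proves Equation (14). □

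### A.5. Proof of Theorem 5

Write a packet as a pair of vectors $x,y\in\mathbb R^m$. For fixed $x$, the $\ell$-bias is a seminorm of $y$ that vanishes on multiples of $x$. Let

$$K(x)=\{y\perp x:\mathsf{bias}_\ell(x,y)\le1\},$$

and let $V(x)>0$ be its $(m-1)$-dimensional volume. The projection of $y$ onto $x^\perp$ is standard normal. Hence, as $\varepsilon\downarrow0$,

$$\varepsilon^{-(m-1)}\Pr[\mathsf{bias}_\ell\le\varepsilon\mid x]\ \uparrow\ \phi_0^{m-1}V(x).\tag{15}$$

**The expected volume is finite.** By Lemma 4, $\mathsf{bias}_\ell\le\varepsilon$ implies $|\mathsf{bias}|\le\varepsilon$ and $|w_ie_i|\le2\varepsilon$ for all $i$. Given $x$, the bias is normal with variance at least $1/m$. It is independent of the residual vector $e$, which is standard normal in a subspace of dimension $m-2$.

Let $a$ minimize $|w_a|$, and let $x_{a'}$ be farthest from $x_a$. The relations $\sum_i(x_i-x_a)e_i=0$ and $\sum_ie_i=0$ bound both $|e_{a'}|$ and $|e_a|$ by $2\sum_{i\ne a,a'}|e_i|$. So projecting the residual subspace onto the other $m-2$ coordinates has a uniformly bounded inverse, and those coordinates have joint density at most $C$. Therefore

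$$V(x)\le C\prod_{i\ne a,a'}|w_i|^{-1}\le C\,G(w),\qquad G(w)=\prod_{i=1}^m\max(1,|w_i|^{-1})^{(m-1)/m}.$$

The second inequality uses the choice of $a$.

Since $p\le C\phi$, it suffices to show $\mathbb EG(w)<\infty$ when $x$ is a standard normal vector. By Equation (1),

$$w=\mathbf 1/m-\bar x\,\tilde x/\|\tilde x\|^2,\qquad\tilde x=x-\bar x\mathbf 1.$$

The second term has a uniform direction in $\mathbf 1^\perp$. Its length $|\bar x|/\|\tilde x\|$ is independent of the direction and has a decreasing density, being a mixture of half-normal variables. So on the hyperplane $\sum_iw_i=1$, the vector $w$ has a radially decreasing density centered at $\mathbf 1/m$.

On the ball of radius $1/(2m)$ about the center, $G$ is bounded. Outside this ball the density is bounded, and by radial monotonicity its suprema over the cells of a unit grid are summable. The integral of $G$ over a cell is uniformly bounded: some coordinate is at least $1/m$, the other $m-1$ coordinates parametrize the hyperplane, and the exponent $(m-1)/m$ is less than $1$. Hence $\mathbb EV<\infty$.

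**Poisson approximation.** We follow the method of Silverman & Brown (1978). Put $\varepsilon=tk^{-m/(m-1)}$. By Equation (15) and monotone convergence, the expected number of packets with $\mathsf{bias}_\ell\le\varepsilon$ tends to $At^{m-1}$, where

$$A=\frac{m^m}{m!}\,\phi_0^{m-1}\,\mathbb EV.$$

Call $x$ *$R$-regular* if $K(x)$ lies in the ball of radius $R$ and $\min_i|x_i|\ge1/R$. A convex set of finite positive volume is bounded, so almost every $x$ is $R$-regular for large $R$. Fix $R\ge1$. Let $I_S$ indicate that the packet $S$ is $R$-regular and has $\ell$-bias at most $\varepsilon$. Then $\sum_S\mathbb EI_S\to A_Rt^{m-1}$, where $A_R\uparrow A$ as $R\to\infty$.

Each $I_S$ is independent of the indicators of all packets disjoint from $S$. The Chen–Stein bound (Arratia et al., 1989) then states that

$$\Big|\Pr\Big[\sum_SI_S=0\Big]-e^{-\sum_S\mathbb EI_S}\Big|\le\sum_{S\cap S'\ne\emptyset}\mathbb EI_S\,\mathbb EI_{S'}+\sum_{\substack{S\cap S'\ne\emptyset\\S\ne S'}}\mathbb E[I_SI_{S'}].$$

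The first sum is $O(1/n)$.

For the second, $I_{S'}=1$ implies $|y_j-x_jy_i/x_i|\le2R^2\varepsilon$ for all $i,j\in S'$. Suppose that $S'$ meets $S$ and has $q\ge1$ points outside it. Given the points of $S$ and all the $x$ values, each of those $q$ points must have its $y$ value in a prescribed interval of length $4R^2\varepsilon$. The second sum is therefore $O\big(\sum_{q=1}^{m-1}(n\varepsilon)^q\big)$. It tends to $0$ because $n\varepsilon=mt\,k^{-1/(m-1)}$.

Finally, the expected number of packets that have $\ell$-bias at most $\varepsilon$ but are not $R$-regular tends to $(A-A_R)t^{m-1}$. Letting $R\to\infty$ proves the theorem. □
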